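\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\boproof}{\noindent {\bf Proof. }}
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{The Number of Parameters in Inner Integral Function Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite integral function basis generates a set $S\subseteq\Z^n$ by
finitely many polynomial families, and $n$ parameters per family always
suffice. Hemmecke and Weismantel asked for bases whose families lie
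inside $S$. We call such bases inner.

We show that the number of parameters of inner bases cannot be bounded
in terms of the dimension. For every $m\geq1$, the lattice points in the
image of $\R^2_+$ under $(s,t)\mapsto(s^m,t^m,(st)^{m+1})$ need exactly
$m+1$ parameters. In contrast, if the lattice points of a convex
semi-algebraic set in $\R^n$, defined over $\Q$, have an inner basis at
all, then $n+2$ parameters suffice. For every $n\geq2$ we give such a
convex set that needs exactly $n+1$.
\end{abstract}

\section{Introduction}

The lattice points of a rational polyhedral cone are the nonnegative
integer combinations of a finite Hilbert basis. An optimization problem
over these points can therefore be rewritten as a problem in nonnegative
integer multipliers, in which the original constraints no longer occur.
Hemmecke and Weismantel \cite{HW} determined the reach of this linear
theory: a set $S\subseteq\Z^n$ is generated by finitely many of its own
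elements precisely when $\cone(S)$ is rational polyhedral. For other
sets they proposed integral function bases, in which polynomial families
of lattice points take the place of single generators. They proved that
$k+1$ parameters per family suffice whenever $S$ lies in a rational cone
with $k$ generators.

These families may leave $S$, so the constraints must still be imposed on
their members. For this reason the last part of \cite{HW} asks for
families that are contained in $S$. The sets considered there are the
lattice points in $g(\R^d_+)$, for a polynomial map
$g:\R^d\rightarrow\R^n$. The proposed family is $g(\Z^d_+)$, and the
paper ends by asking when it is a basis. If it is not, one may hope to
replace $g$ by finitely many other maps, perhaps with a few more
parameters. Our subject is how many parameters this takes.

Related questions have been studied in number theory. Bell \cite{Bell}
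and Ward \cite{Ward} solved multiplicative Diophantine equations by
products of powers of parameters, often using many more parameters than
unknowns. Less is known when arbitrary polynomials are admitted. The
dimension of the Zariski closure is a trivial lower bound for the number
of parameters in a parametrization. For the three-dimensional group
$SL_2(\Z)$, Zannier \cite{Z1,Z2} showed that three parameters are too
few, and Vaserstein \cite{Vas} showed that $46$ are enough. A different
substitute for Hilbert bases, finite generation up to symmetry, is
studied in \cite{DMXZ,BDXZ}. It fails for Fermat cones \cite{BDXZ}. We
know of no earlier example showing that the number of parameters, when
finite, is unbounded in fixed dimension.

In Section \ref{sec:mon} we give such examples with $d=2$ and $n=3$.
The lower bound holds for any finite number of families, of any degree,
and for sums of any length. It comes from an exact formula. If $g$ is a
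monomial map, then the number of parameters needed to cover the lattice
points of $g(\R^d_+)$ from inside is the largest size of a Hilbert basis
among finitely many explicit cones. The formula also yields quadratic
maps that need exponentially many parameters.

Convex sets behave differently. In Section \ref{sec:up} we consider
convex semi-algebraic sets in $\R^n$ that are defined over $\Q$. If
a finite basis inside such a set exists, then one with $n+2$ parameters
exists, whatever the degree and the number of the constraints. In
Section \ref{sec:low} we show that, for every $n\geq2$, a translated
cone of Fermat type needs exactly $n+1$ parameters, although its real
points are parametrized by $n$. This determines the convex worst case to
within one. We do not decide between the two values.

\section{Inner Bases. Definition and First Observations}

Throughout, $\Z_+=\{0,1,2,\ldots\}$. A semi-algebraic set is a finite
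Boolean combination of sets $\{x:q(x)>0\}$, where the polynomials $q$
have \emph{integer} coefficients.

\begin{definition}
A {\bf family with $k$ parameters} is a set
$T=f(\Z^k_+)\subseteq\Z^n$ with $f\in\Q[t_1,\ldots,t_k]^n$. Finitely
many families $T_1,\ldots,T_N\subseteq S$ form an {\bf inner basis} of
$S$ if every point of $S$ is a finite sum of points of
$T_1\cup\dots\cup T_N$. They form a {\bf cover} of $S$ if their union
is $S$.

We write $\pi(S)$, respectively $\rho(S)$, for the least $k$ such that
$S$ has an inner basis, respectively a cover, in which every family has
at most $k$ parameters. The value is $\infty$ if there is no such $k$.
\end{definition}

Rational coefficients are no restriction, since a real polynomial with
integer values on $\Z^k_+$ has them. If the condition $T_i\subseteq S$
is dropped, as in \cite[Definition 3.2]{HW}, then the $2^n$ orthants of
$\Z^n$ give a basis with $n$ parameters for every $S$.

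Clearly $\pi(S)\leq\rho(S)$. One may prefer to allow only one summand
from each family. The resulting number lies between $\pi(S)$ and
$\rho(S)$, and all our statements about $\pi$ hold for it as well.

Call a nonzero point of $S$ {\bf irreducible} if it is not a sum of two
or more nonzero points of $S$. Every inner basis must contain each
irreducible point in one of its families. In particular,
\begin{equation}\label{eq:one}
\pi(S)=\rho(S)\quad\text{if some coordinate equals $1$ on all of $S$.}
\end{equation}

We will twice use the elementary theorem of Schur that a nonconstant
polynomial in $\Z[t]$ has a root modulo infinitely many primes.

\section{Monomial Maps}\label{sec:mon}

Let $H\subseteq\Z^n_+$ contain $0$ and be closed under addition. Its
irreducible points generate it, by induction on the coordinate sum. They
form the minimal integral basis $B$ of $H$. By \cite[Theorem 2.3]{HW},
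$B$ is finite if and only if $\cone(H)$ is rational polyhedral.

Let us pass from $H$ to a multiplicative counterpart. For a prime $p$,
let $v_p(x)$ be the vector of the exponents of $p$ in the coordinates of
$x$, and put
\[
M(H)=\{x\in\Z^n_{>0}: v_p(x)\in H\text{ for all primes }p\}.
\]
For a number or a polynomial $q$ and for $a\in\Z^n_+$ we write
$q^a=(q^{a_1},\ldots,q^{a_n})$. Vectors are multiplied componentwise.
If $B$ is finite, then
\begin{equation}\label{eq:bell}
M(H)=\Big\{\prod_{h\in B}(1+t_h)^h: t\in\Z^B_+\Big\}.
\end{equation}
Parametrizations of this shape go back to \cite{Bell,Ward}. We show that
no finite collection of polynomial maps can do with fewer parameters.

\begin{theorem}\label{thm:mult}
Let $H$ and $B$ be as above, with $B$ finite or infinite.
\begin{itemize}
\item[{\bf (a)}] Let $T_1,\ldots,T_N\subseteq\Z^n_+$ be families with at
most $k$ parameters each. If
$(T_1\cup\dots\cup T_N)\cap\Z^n_{>0}=M(H)$, then $k\geq|B|$.
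\item[{\bf (b)}] We have $\rho(M(H))=|B|$.
\end{itemize}
\end{theorem}

\boproof Part (b) follows from (a) and (\ref{eq:bell}). To prove (a),
discard the families that do not meet $\Z^n_{>0}$, and let $f$ describe
one of the others. No component of $f$ is the zero polynomial, so
\[
f=c\cdot\prod_q q^{a(q)},\qquad c\in(\Q\setminus\{0\})^n,\quad
a(q)\in\Z^n_+.
\]
Here $q$ runs through finitely many pairwise nonproportional,
nonconstant integer polynomials that are irreducible over $\Q$.

We first show that $a(q)\in H$ for every $q$. Suppose that $t_1$ occurs
in $q$, and put $r=(\partial q/\partial t_1)\prod_{q'\neq q}q'$. By
Gauss's lemma, $q$ and $r$ are coprime in $\Q(t_2,\ldots,t_k)[t_1]$.
Hence
\[
Uq+Vr=W\quad\text{with }U,V\in\Z[t],\quad 0\neq W\in\Z[t_2,\ldots,t_k].
\]
Fix $t_2,\ldots,t_k\in\Z_+$ so that $W$ is nonzero and $q$ stays
nonconstant in $t_1$. Schur's theorem gives $t_1\in\Z_+$ and a prime $p$
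with $p\mid q(t)$, $p\nmid W$ and $v_p(c)=0$. Then $p\nmid r(t)$. As
\[
q(t+pe_1)\equiv q(t)+p\,\frac{\partial q}{\partial t_1}(t)\pmod{p^2},
\]
we may assume $v_p(q(t))=1$, after replacing $t$ by $t+pe_1$ if
necessary. The other values $q'(t)$ are prime to $p$. Thus $f(t)$ has no
zero coordinate, so it lies in $M(H)$, and $a(q)=v_p(f(t))\in H$.

Now write each $a(q)$ as a sum of elements of $B$ and collect factors.
This gives
\begin{equation}\label{eq:lift}
f=c\cdot\prod_{h\in B}P_h^{\,h},\qquad P_h\in\Z[t],
\end{equation}
where all but finitely many $P_h$ equal $1$.

Assume that $B$ contains $k+1$ distinct elements $h_0,\ldots,h_k$. Let
$\Sigma$ be the finite set of primes $p$ such that $v_p(c)\neq0$ for one
of the families. Take any distinct primes $p_0,\ldots,p_k\notin\Sigma$.
The point $x=\prod_j p_j^{h_j}$ lies in $M(H)$, so $x=f(t)$ for one of
the maps $f$ and some nonnegative integer vector $t$. No $P_h(t)$
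vanishes, and (\ref{eq:lift}) gives
\[
v_p(x)-v_p(c)=\sum_{h\in B}v_p(P_h(t))\,h\qquad\text{for every prime }p.
\]
For $p=p_j$ the left-hand side is the irreducible point $h_j$. So
$v_p(P_h(t))$ is $1$ for $h=h_j$ and $0$ for all other $h$. For the
remaining primes outside $\Sigma$, all $v_p(P_h(t))$ vanish. For
$p\in\Sigma$ they are at most $\|v_p(c)\|_1$. Therefore
\[
P_{h_j}(t)=\lambda_jp_j,\qquad j=0,\ldots,k,
\]
where the $\lambda_j$ belong to a finite set $\Lambda$ of nonzero
integers that does not depend on $p_0,\ldots,p_k$.

For each $f$, the $k+1$ polynomials $P_{h_0},\ldots,P_{h_k}$ in at most
$k$ variables satisfy a nonzero polynomial relation $Q_f$. Hence the
nonzero polynomial
\[
\prod_f\ \prod_{\lambda\in\Lambda^{k+1}}
Q_f(\lambda_0z_0,\ldots,\lambda_kz_k)
\]
vanishes at all tuples of distinct primes outside $\Sigma$. These tuples
include a product of $k+1$ infinite sets, a contradiction. \eoproof

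\begin{example}\rm
For $m\geq1$ and $H=\{0,m,m+1,\ldots\}$, the set $M(H)$ consists of the
$m$-full numbers, and $B=\{m,\ldots,2m-1\}$. So covering the $m$-full
numbers takes exactly $m$ parameters. It is essential that \emph{all}
values of the polynomials lie in the set. By Matiyasevich's nine
unknowns theorem \cite{Jones}, every recursively enumerable set of
positive integers is the set of \emph{positive} values of a polynomial
on $\Z^{10}_+$. \eoproof
\end{example}

Let us now apply Theorem \ref{thm:mult} to the sets studied in \cite{HW}.

\begin{theorem}\label{thm:mon}
Let $A\in\Z^{n\times d}_+$, let $g_i(y)=\prod_jy_j^{A_{ij}}$ for
$i=1,\ldots,n$, and let $S=g(\R^d_+)\cap\Z^n$. For
$I\subseteq\{1,\ldots,n\}$, let $A_I$ consist of the rows indexed by
$I$, and let $B_I$ be the Hilbert basis of $H_I=A_I\R^d\cap\Z^I_+$. Then
\[
\rho(S)=\max\{|B_I|: I\text{ is the support of a point of }S\}.
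\]
\end{theorem}

\boproof Fix a support $I$, and let $J$ index the nonzero columns of
$A_I$. If $x=g(y)$ has $x_I>0$, then $y_J>0$, and hence
$\log x_I\in A_I\R^d$. Since $I$ is a support, every row outside $I$ has
a nonzero entry outside $J$. Choosing $y_J>0$ and $y_j=0$ for $j\notin J$,
we therefore see the converse: every $x_I>0$ with
$\log x_I\in A_I\R^d$, extended by zeros, lies in $g(\R^d_+)$.

The condition $\log x_I\in A_I\R^d$ says that $\prod_{i\in I}x_i^{u_i}=1$
for all $u\in\Z^I$ with $u^\intercal A_I=0$. For integral $x_I$ this
means $v_p(x_I)\in H_I$ for all $p$. So the points of $S$ with support
$I$ form a copy of $M(H_I)$, and (\ref{eq:bell}) gives the upper bound.
Moreover, the positive points in the projection of $S$ to $\Z^I$ are
exactly those of $M(H_I)$. Projecting a cover of $S$ and applying
Theorem \ref{thm:mult}(a) gives the lower bound. \eoproof

In the next theorem the exponents are chosen so that sums are of no
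help.

\begin{theorem}\label{thm:main}
For $d\geq2$ and $m\geq1$, let
\[
g(y)=\big(y_1^m,\ldots,y_d^m,(y_1\cdots y_d)^{m+1}\big),\qquad
S=g(\R^d_+)\cap\Z^{d+1}.
\]
Then $\pi(S)=\rho(S)=\binom{m+d-1}{d-1}$. In particular, for $d=2$ the
set $S\subseteq\Z^3$ has an inner basis with $m+1$ parameters, and none
with fewer.
\end{theorem}

\boproof For the full support $I$ we have
\[
H_I=\{(a,b)\in\Z^d_+\times\Z_+: mb=(m+1)(a_1+\dots+a_d)\}.
\]
The vectors $a$ that occur are those whose coordinate sum is a multiple
of $m$. The Hilbert basis corresponds to the sum $m$, so it has
$\binom{m+d-1}{d-1}\geq d$ elements. Every other support is a proper
subset $I$ of $\{1,\ldots,d\}$, with $H_I=\Z^I_+$. Theorem
\ref{thm:mon} now gives the value of $\rho(S)$.

By Theorem \ref{thm:mult}(a), it remains to show that every positive
point $(x,z)$ of $S$ is irreducible. All points of $S$ satisfy
$z=(x_1\cdots x_d)^{1+1/m}$. Suppose that $(x,z)$ is a sum of at least
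two nonzero points $(x^{(j)},z^{(j)})\in S$. Then all $x^{(j)}$ are
nonzero. The numbers $\theta_j=\prod_i(x^{(j)}_i/x_i)$ thus satisfy
$0\leq\theta_j<1$ and $\sum_j\theta_j\leq1$. It follows that
$\sum_jz^{(j)}/z=\sum_j\theta_j^{1+1/m}<1$, a contradiction. \eoproof

So no bound in terms of $d$ and $n$ exists. Note that $S$ lies in a cone
with $d+1$ generators. Hence \cite[Theorem 3.4]{HW} has no analogue for
inner bases, even among the sets that possess one. If the dimension may
grow, then degree two already forces exponentially many parameters.

\begin{example}\rm
In the variables $a,b,u_1,w_1,\ldots,u_r,w_r$, consider
\[
g=\big(1,\ ab,\ (au_i,\ u_iw_i,\ w_ib)_{i=1,\ldots,r}\big),\qquad
S=g(\R^{2r+2}_+)\cap\Z^{3r+2}.
\]
Let $I$ be the full support and let $\varepsilon\in\{0,1\}^r$. Giving
$a,b,u_i,w_i$ the weights $1,0,-\varepsilon_i,\varepsilon_i$ shows that
$(0,1,(1-\varepsilon_i,0,\varepsilon_i)_i)\in H_I$. Every
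$(0,\kappa,(\xi_i,\eta_i,\zeta_i)_i)\in H_I$ satisfies
$\xi_i+\zeta_i=\kappa+\eta_i$, so it is zero if $\kappa$ and all
$\eta_i$ are zero. The $2^r$ vectors above are therefore irreducible. By
Theorem \ref{thm:mon} and (\ref{eq:one}), $2^r\leq\pi(S)<\infty$.
\eoproof
\end{example}

\section{Convex Sets. An Upper Bound}\label{sec:up}

We now show that convexity excludes such examples. Turning constraints
into equations normally costs one slack variable per inequality. Our
main task is to get by with two additional variables in total. We begin
with a small lemma on fields.

\begin{lemma}\label{lem:avoid}
Let $R$ be a domain of characteristic $0$ with field of fractions $F$,
and let $L_1,\ldots,L_s$ be proper subfields of $F$. For $a,w\in F$ with
$w\neq0$, there is a sum $\sigma$ of squares of elements of $R$ such
that $a+w\sigma\notin L_1\cup\dots\cup L_s$.
\end{lemma}

\boproof If $wb^2\in L_i$ for all $b\in R$, then $L_i$ contains $w$, all
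$b^2$, and all $2b=(b+1)^2-b^2-1$, so that $L_i=F$. We can thus choose
$b_i\in R$ with $wb_i^2\notin L_i$. The vectors $\lambda\in\Q^s$ with
$a+w\sum_j\lambda_jb_j^2\in L_i$ then form a proper, possibly empty,
affine subspace. Finitely many such subspaces do not cover $\Z^s_+$.
\eoproof

The next lemma does not need convexity. Its first step is a version of
the valuation argument behind Br\"ocker's bounds on the number of
inequalities \cite{Br}. We include it in the form that we need.

\begin{lemma}\label{lem:pieces}
If $X\subseteq\R^n$ is semi-algebraic, then $Y=X\cap\Z^n$ is a finite
union of sets of the form
\begin{equation}\label{eq:piece}
\{h(t):t\in\Z^{n+2}_+,\ E(t)=0\},\qquad h\in\Z[t]^n,\ E\in\Z[t].
\end{equation}
\end{lemma}

\boproof Call a subset of $Y$ of the form (\ref{eq:piece}) a piece. If
the claim fails, the complements of the pieces in $Y$ have the finite
intersection property. So some ultrafilter ${\cal U}$ on $Y$ contains no
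piece. We will construct a piece that belongs to ${\cal U}$.

Say that a property holds almost everywhere if it holds on a member of
${\cal U}$. The polynomials in $\Z[x_1,\ldots,x_n]$ that vanish almost
everywhere form a prime ideal $\mathfrak p$. Let $V\subseteq\Z^n$ be its
zero set. As $\mathfrak p$ is finitely generated, $V\cap Y\in{\cal U}$.
The elements of $R=\Z[x]/\mathfrak p$ define integer-valued functions on
$V$. The field of fractions $F$ of $R$ has transcendence degree at most
$n$ over $\Q$. We order $F$ by giving each element of $R$ the sign that
it has almost everywhere.

\smallskip
\emph{Step 1. There are $p_1,\ldots,p_{n+1}\in R$, positive in $F$, such
that every $x\in V$ with $p_1(x),\ldots,p_{n+1}(x)>0$ lies in $X$.}

Let $q_1,\ldots,q_m$ be those polynomials in the description of $X$ that
are not in $\mathfrak p$, with signs changed to make them positive in
$F$. A point of $V$ at which they are all positive has the same sign
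pattern as almost every point of $Y$. Hence it lies in $X$.

Call $w\in F$ moderate if $1/N<w<N$ for some positive integer $N$. Let
$\Gamma$ be the multiplicative group of positive elements modulo the
moderate ones. It is torsion-free, so classes that are independent in
the $\F_2$-vector space $\Gamma/\Gamma^2$ satisfy no nontrivial
multiplicative relation in $\Gamma$. Their representatives are then
algebraically independent over $\Q$, because among finitely many
distinct monomials in them, the largest exceeds every integer multiple
of the others. Thus $\dim\Gamma/\Gamma^2\leq n$.

We can therefore choose $p_1,\ldots,p_n\in\{1,q_1,\ldots,q_m\}$ such
that
\begin{equation}\label{eq:q}
q_j=w_js_j^2\prod_{i\in I_j}p_i,\qquad j=1,\ldots,m,
\end{equation}
with $w_j$ moderate, $0\neq s_j\in F$ and $I_j\subseteq\{1,\ldots,n\}$.
A moderate element can be approximated by rationals to any positive
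rational precision. So there are rationals $c_j>0$ with
$\sum_j(c_jw_j-1)^2<1$. Let $0\neq\Delta\in R$ be a common denominator
of all $c_jw_j$, $s_j$ and $1/s_j$, and put
\[
p_{n+1}=\Delta^2-\sum_j(\Delta c_jw_j-\Delta)^2\in R.
\]
This element is positive in $F$. If $x\in V$ and $p_{n+1}(x)>0$, then
$\Delta(x)\neq0$. Hence (\ref{eq:q}) can be evaluated at $x$, with
$s_j(x)\neq0$ and $w_j(x)>0$. If also $p_1(x),\ldots,p_n(x)>0$, then all
$q_j(x)>0$, as required.

\smallskip
\emph{Step 2. Storing the signs in $n+2$ coordinates.}
We construct a sequence
\[
0,\ 0,\ x_1,\ldots,x_n,\ u_0,\ldots,u_{n+1}
\]
in $R$. Let $a_j$ be the term $n+2$ places before $u_j$, so that
$a_0=a_1=0$ and $a_j=x_{j-1}$ for $j\geq2$. Let $R_j$ be the subring
generated by the $n+1$ terms between $a_j$ and $u_j$. We require the
following.
\begin{itemize}
\item[(i)] $u_j\in a_j+R_j$.
\item[(ii)] $u_j$ is positive in $F$. If $j\geq1$, $x\in V$ and
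$u_j(x)\geq0$, then $p_j(x)>0$.
\item[(iii)] Let $L$ be a subfield generated by some of the terms before
$u_j$. If $F$ is algebraic over $L$, then $L(u_j)=F$. Otherwise $u_j$ is
transcendental over $L$.
\end{itemize}
Condition (iii) only asks $u_j$ to avoid finitely many proper subfields
of $F$. In the first case these are the intermediate fields, other than
$F$, of the finite separable extension $F/L$. In the second case it is
the algebraic closure of $L$ in $F$.

Suppose that the terms before $u_j$ have been chosen. We claim that $R_j$
has field of fractions $F$. For $j=0$ we have $R_0=R$. For $j\geq1$, the
generators of $R_j$ are $x_j,\ldots,x_n,u_0,\ldots,u_{j-1}$. The
transcendence degree of $F$ over $\Q(x_j,\ldots,x_n)$ is at most $j-1$.
By (iii), $F$ is algebraic over the field obtained by adjoining
$u_0,\ldots,u_{j-2}$, and adjoining $u_{j-1}$ then gives $F$. This
proves the claim.

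For $j\geq1$ we can thus choose $0\neq D_j\in R_j$ with
$G_j=D_j^2p_j\in R_j$. Put
\[
u_0=1+x_1^2+\dots+x_n^2+\sigma_0,\qquad
u_j=a_j+(2G_j-1)(u_0+\sigma_j)\quad(j\geq1).
\]
Here $\sigma_j$ is a sum of squares in $R_j$, chosen by Lemma
\ref{lem:avoid} so that (iii) holds. The lemma applies because $2G_j-1$
takes odd values on $V$ and is therefore nonzero. Condition (i) holds
since $u_0\in R_j$ for $1\leq j\leq n+1$. At every $x\in V$ we have
$u_0(x)+\sigma_j(x)>|a_j(x)|$. So for $j\geq1$, the value $u_j(x)$ is
positive if $G_j(x)>0$ and negative otherwise. This gives (ii).

\smallskip
\emph{Step 3. The piece.} By (i), each $u_j$ is $a_j$ plus an integer
polynomial in the $n+1$ preceding terms. Apply these same rules to an
arbitrary initial vector in $\Z^{n+2}$, and keep the last $n+2$ terms.
Each rule can be undone by a subtraction. We obtain a bijection $\Phi$ of
$\Z^{n+2}$ such that $\Phi$ and $\Phi^{-1}$ are integer polynomial maps,
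and
\[
\Phi(0,0,x)=(u_0(x),\ldots,u_{n+1}(x))\qquad\text{for }x\in V.
\]
Write $\Phi^{-1}=(E_1,E_2,h)$. Put $E=E_1^2+E_2^2+\sum_r r(h)^2$, where
$r$ runs through a finite set of generators of $\mathfrak p$. The set
(\ref{eq:piece}) then equals
$\{x\in V:u_0(x),\ldots,u_{n+1}(x)\geq0\}$. By (ii) and Step 1, it is
contained in $Y$ and belongs to ${\cal U}$. This is the desired
contradiction. \eoproof

It remains to remove the equation $E(t)=0$. We use $E^2$ as a switch that
sends unwanted parameter values to harmless points. This device goes
back to Putnam \cite{Put}, and Frisch \cite{Fr} uses a similar one to
parametrize cofinite sets. Here convexity supplies the harmless points.

\begin{theorem}\label{thm:up}
Let $K\subseteq\R^n$ be convex and semi-algebraic over $\Q$, and let
$S=K\cap\Z^n$.
\begin{itemize}
\item[{\bf (a)}] For every family $T\subseteq S$ we have
$\rho(S\cap\aff(T))\leq\dim\aff(T)+2$.
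\item[{\bf (b)}] If $S$ has an inner basis, then $\pi(S)\leq n+2$.
\item[{\bf (c)}] If $K=g(\R^d_+)$ for a polynomial map $g$ with integer
coefficients, then $\pi(S)\leq\rho(S)\leq n+2$.
\end{itemize}
\end{theorem}

\boproof Part (b) follows by applying (a) to each family of an inner
basis. Part (c) follows by applying it to $T=g(\Z^d_+)$, which has the
same affine hull as $K$.

Let us prove (a). The case of a single point is trivial. After choosing
affine lattice coordinates on $\aff(T)$, we may assume $\aff(T)=\R^n$.
Write $T=f(\Z^k_+)$ and substitute $t_i=s^{N^{i-1}}$ with $N>\deg f$.
Distinct monomials stay distinct. We obtain a curve
$c(s)=\sum_{j=0}^\ell c_js^j$ with $c(\Z_+)\subseteq K$ whose
coefficients $c_1,\ldots,c_\ell\in\Q^n$ span $\R^n$.

The points $(i,i^2,\ldots,i^\ell)$, $i=0,\ldots,\ell$, are affinely
independent. So their convex hull contains a ball with a rational center
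$b$. For each integer $s\geq1$, the affine map
$z\mapsto c_0+\sum_{j\geq1}z_js^jc_j$ sends these points to
$c(is)\in K$. By convexity, $K$ contains the ball of radius $\delta s$
around $c_0+\beta(s)$, where $\beta(s)=\sum_{j\geq1}b_js^jc_j$ and
$\delta>0$ does not depend on $s$. Choose a positive integer $N'$ such
that $\delta N'\geq1+\|c_0\|$ and $\gamma(s)=\beta(N's)$ has integer
coefficients. Then $\gamma(0)=0$, and
\[
z+\gamma(s)\in K\qquad\text{for all integers }s\geq1
\text{ and all }z\text{ with }\|z\|\leq s.
\]

By Lemma \ref{lem:pieces}, $S$ is a finite union of sets
(\ref{eq:piece}). For each of them consider the integer polynomial map
\[
t\mapsto h(t)+\gamma\big(E(t)^2(1+\|h(t)\|^2)\big),\qquad
t\in\Z^{n+2}_+.
\]
If $E(t)=0$, its value is $h(t)\in S$. Otherwise the argument of $\gamma$
is a positive integer exceeding $\|h(t)\|$, and the value again lies in
$S$. These families cover $S$. \eoproof

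The assumption in (b) cannot be omitted. The strip
$\{(1,x,y):|y-\sqrt2x|\leq1\}$ contains infinitely many lattice points,
all of them irreducible. On a family inside the strip, the polynomial
$y-\sqrt2x$ is bounded and hence constant. So each such family is a
single point.

\section{Convex Sets. A Lower Bound}\label{sec:low}

Counting dimensions can never show that a subset of $\Z^n$ needs more
than $n$ parameters. To go further, we first use congruences to discard
all maps that are not invertible. We then show that invertible maps
cannot follow the boundary of a suitable cone. Fix $n\geq2$, write
$x=(x',x_n)$, and put
\[
P(x)=x_n^n-2(x_1^n+\dots+x_{n-1}^n),\qquad
\phi(x')=\big(2(x_1^n+\dots+x_{n-1}^n)\big)^{1/n}\quad(x'\geq0).
\]
Call $f\in\Q[t_1,\ldots,t_n]^n$ invertible if it has a polynomial inverse
over $\Q$. We write $\bar q$ for the homogeneous part of highest degree
of a polynomial $q$. The next two lemmas follow known lines, see McKenna
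and van den Dries \cite{MvdD} for the first and Jelonek \cite{Jel} for
the second.

\begin{lemma}\label{lem:modp}
If $f\in\Q[t_1,\ldots,t_n]^n$ is not invertible, then its reduction
$\F_p^n\rightarrow\F_p^n$ is not surjective for infinitely many primes
$p$.
\end{lemma}

\boproof An injective polynomial map $\C^n\rightarrow\C^n$ has a
polynomial inverse \cite{Rudin}. By uniqueness, this inverse is defined
over $\Q$ if the map is. Hence $f(a)=f(b)$ for some $a,b$ with, say,
$a_1\neq b_1$. By the Nullstellensatz we may take $a$ and $b$ algebraic.
Their coordinates, the number $1/(a_1-b_1)$ and the coefficients of $f$
lie in a ring $\Z[\theta,1/N]$, with $\theta$ an algebraic integer.
Applying Schur's theorem to the minimal polynomial of $\theta$, we get a
homomorphism from this ring to $\F_p$ for infinitely many $p$. For these
$p$, the reduction of $f$ is not injective, and so not surjective.
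\eoproof

\begin{lemma}\label{lem:ruled}
If $\tau$ is a component of an invertible map, then $P$ does not divide
$\bar\tau$.
\end{lemma}

\boproof The hypersurface $Z=\{\tau=0\}\subseteq\C^n$ is isomorphic to
$\C^{n-1}$. Its closure $\bar Z\subseteq\PP^n$ meets the hyperplane at
infinity in $\{\bar\tau=0\}$. Suppose that this set contains
$W=\{P=0\}\subseteq\PP^{n-1}$. If $n=2$, then $W$ consists of two points,
whereas a polynomial curve has only one point at infinity.

Let $n\geq3$. We use two standard facts on complex varieties. By
Abhyankar's theorem, every exceptional prime divisor of a proper
birational morphism from a normal variety to a smooth variety is ruled
\cite[VI.1.2]{Kol}. And the canonical bundle of a smooth projective
uniruled variety has no nonzero section \cite[IV.1.11]{Kol}.

Let $Y$ be the normalization of the closure, in
$\PP^{n-1}\times\bar Z$, of the graph of the isomorphism
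$\C^{n-1}\rightarrow Z$. As $W$ is irreducible of codimension one in
$\bar Z$, some prime divisor $D\subseteq Y$ maps onto $W$. Its image in
$\PP^{n-1}$ lies in the hyperplane $\PP^{n-1}\setminus\C^{n-1}$. So $D$
is either birational to that hyperplane or exceptional for
$Y\rightarrow\PP^{n-1}$. In both cases $D$ is ruled. Since
$\dim D=\dim W$, it follows that $W$ is uniruled. But $W$ is a smooth
hypersurface of degree $n$ in $\PP^{n-1}$, and so its canonical bundle
is trivial, a contradiction. \eoproof

\begin{theorem}\label{thm:low}
For $n\geq2$, let $K=\{x\in\R^n_+:x_n\geq1+\phi(x')\}$ and
$S=K\cap\Z^n$.
\begin{itemize}
\item[{\bf (a)}] $K$ is convex, and $K=g(\R^n_+)$ for a polynomial map
$g$ with integer coefficients.
\item[{\bf (b)}] We have $\pi(S)=\rho(S)=n+1$.
\end{itemize}
\end{theorem}

\boproof The function $\phi$ is the restriction of a norm, so $K$ is
convex. For $w\in\R^{n-1}_+$ and $\lambda\geq0$ put
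\[
g(w,\lambda)=\big(n\lambda w,\ 1+\lambda(n-1+\phi(w)^n)\big).
\]
Since $nr\leq n-1+r^n$ for $r\geq0$, all values lie in $K$. The point
$e_n$ is attained at $\lambda=0$. For any other $x\in K$, choose
$r\in[0,1]$ with $nr/(n-1+r^n)=\phi(x')/(x_n-1)$. Then $x=g(w,\lambda)$
for $\lambda=(x_n-1)/(n-1+r^n)$ and $w=x'/(n\lambda)$. This proves (a).

For the upper bound in (b), consider the map
\[
(y,t)\mapsto y+\big(1+2(P(y)-t)^2(y_1+\dots+y_{n-1})\big)e_n,\qquad
(y,t)\in\Z^n_+\times\Z_+.
\]
The pairs with $t=P(y)$ give exactly the points of $S$. For all other
pairs the last coordinate is at least
$1+2(y_1+\dots+y_{n-1})\geq1+\phi(y')$, so the value lies in $S$. Thus
$\rho(S)\leq n+1$.

Now assume that $S$ has an inner basis with at most $n$ parameters.
Adding unused parameters, we may suppose that each family has exactly
$n$. Apply Lemma \ref{lem:modp} to the maps that are not invertible, with
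a different prime for each. The Chinese remainder theorem gives a class
$b+m\Z^n$, with $b\in\Z^n_+$ and $m\geq1$, that meets none of their
families. Let $Q$ be the product of all components of the inverses of the
remaining maps, with $Q=1$ if there are none. Let $N\geq1$ be a common
denominator of the coefficients of these components.

Every sum of two or more points of $S$ satisfies $x_n\geq2+\phi(x')$.
Therefore the points
\begin{equation}\label{eq:layer}
x=(x',1+\lceil\phi(x')\rceil),\qquad x'\in\Z^{n-1}_+,
\end{equation}
are irreducible. If such a point lies in $b+m\Z^n$, then
$f^{-1}(x)\in\Z^n_+$ for one of the invertible maps $f$ of the basis. By
the choice of $N$, the vector $f^{-1}(x-Ne_n)$ is integral as well. It
is not nonnegative, because $x-Ne_n\notin S$ and the basis is inner. So a
component of $f^{-1}$, and with it $Q$, vanishes somewhere on the segment
from $x$ to $x-Ne_n$.

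Fix $u\in\Z^{n-1}_+$ with odd coordinate sum. By Eisenstein's criterion
at $2$, the polynomial $P(u,x_n)$ is irreducible over $\Q$. So $\phi(u)$
is algebraic of degree $n$, and in particular irrational. As $\phi$ is
homogeneous and differentiable at $u$,
\[
\phi(b'+kmu)=km\,\phi(u)+\nabla\phi(u)^\intercal b'+o(1)
\qquad(k\rightarrow\infty).
\]
The numbers $km\,\phi(u)$, $k\in\Z_+$, are dense modulo $m$. Hence, for
infinitely many $k$, the left-hand side lies in $(b_n-2,b_n-1)+m\Z$. For
these $k$, the point (\ref{eq:layer}) with $x'=b'+kmu$ belongs to
$b+m\Z^n$. We obtain zeros $z_k$ of $Q$ with
$z_k/(km)\rightarrow(u,\phi(u))$, and thus $\bar Q(u,\phi(u))=0$.

Divide $\bar Q$ by $P$ as polynomials in $x_n$. The remainder has
rational coefficients and degree less than $n$ in $x_n$, and it vanishes
at $(u,\phi(u))$. Since $\phi(u)$ has degree $n$, the coefficient of each
power of $x_n$ vanishes at $u$. The admissible vectors $u$ include a
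product of $n-1$ infinite sets, so the remainder is zero.

Finally, $P$ is irreducible over $\Q$, being monic in $x_n$ with an
irreducible specialization. So $P$ divides $\bar\tau$ for one of the
factors $\tau$ of $Q$. This contradicts Lemma \ref{lem:ruled}, and
$\pi(S)\geq n+1$ follows. \eoproof

\begin{example}\rm
For $n=2$ the set $K=\{(x,y):x\geq0,\ y\geq1+\sqrt2x\}$ is the image of
$\R^2_+$ under $(w,\lambda)\mapsto(2\lambda w,1+\lambda+2\lambda w^2)$.
Its lattice points form the single family
\[
\big\{\big(a,\ 1+b+2a(b^2-2a^2-c)^2\big):a,b,c\in\Z_+\big\}.
\]
No finite collection of two-parameter families in $K$ generates them.
\eoproof
\end{example}

Two questions remain. By Theorems \ref{thm:up} and \ref{thm:low}, the
largest finite value of $\pi$ on convex semi-algebraic sets in $\R^n$,
$n\geq2$, is $n+1$ or $n+2$. Which of the two is it? By Theorem
\ref{thm:main}, the finite values of $\pi$ on arbitrary semi-algebraic
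sets are unbounded in $\R^3$. Are they already unbounded in the plane?

\end{document}
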